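# The order of convergence of a discretized double obstacle problem with derivative constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the standard finite difference scheme for an elliptic minimization problem in which each first partial derivative lies between two variable bounds, together with Wang's power penalty equation for this scheme. We assume zero boundary values on a box or a $C^{1,1}$ domain, a locally Lipschitz monotone load, and $C^{1,1}$ bounds that strictly enclose zero. In every dimension, the maximum-norm error is then $O(h+\lambda^{-k})$, where $h$ is the mesh size and $\lambda,k$ are the penalty parameters. Although the scheme is formally of second order, the term $h$ cannot be improved: for certain $C^\infty$ data on the unit square, even the mean error is at least $ch$ when $1/h$ is a large odd integer. The loss occurs along curves on which two contact sets meet. For one planar least-squares problem with affine bounds and an analytic load, we show that the order of convergence is determined exactly by the lattice-point discrepancy of circular arcs. Its error is $O(h^{4/3})$ but not $O(h^{3/2})$, and convergence of every order below $3/2$ would settle the Gauss circle problem.

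**Keywords.** Double obstacle problem, derivative constraints, variational inequalities, finite differences, penalty method, maximum-norm error, lattice points.

## 1 Introduction

Bounds on the derivatives of an unknown function occur in plasticity, superconductivity, shape-preserving approximation and finance; see [14, 17]. The basic two-sided problem on a domain $\Omega\subset\mathbb R^d$ is the following.

**Problem 1.1** Find the minimizer $u$ of

$$\int_\Omega \Big(\tfrac12|\nabla v|^2+\Phi(x,v)\Big)dx$$

subject to $v=0$ on $\partial\Omega$ and

$$\alpha_i\le \partial_i v\le\beta_i,\qquad i=1,\dots,d. \tag{1.1}$$

In Sections 1–4 we make the following assumptions.

**A1.** $\Omega$ is a bounded $C^{1,1}$ domain or an open box.

**A2.** $\Phi(x,v)=-\int_0^v f(x,t)\,dt$, where $f$ is locally Lipschitz on $\mathbb R^d\times\mathbb R$ and non-increasing in its second argument.

**A3.** $\alpha_i,\beta_i\in W^{2,\infty}(\mathbb R^d)$, and $\alpha_i\le-g_0$, $\beta_i\ge g_0$ for a constant $g_0>0$.

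A Lipschitz function on $\mathbb R^d$ is *admissible* if it satisfies (1.1) almost everywhere. Admissibility is preserved by maxima, minima and the addition of constants. Let $\mathcal K$ be the set of admissible functions that vanish outside $\Omega$. By compactness and strict convexity, Problem 1.1 has a unique solution $u\in\mathcal K$. It is characterized by

$$\int_\Omega\nabla u\cdot\nabla(v-u)\ge\int_\Omega f(x,u)(v-u),\qquad v\in\mathcal K. \tag{1.2}$$

On the grid $h\mathbb Z^d$ put $D_iV(x)=(V(x+h\mathbf e_i)-V(x))/h$. Fix a probability measure $\pi$ on $[0,1]$ with mean $1/2$, set

$$\beta_i^h(x)=\int_0^1\beta_i(x+sh\mathbf e_i)\,d\pi(s),$$

and define $\alpha_i^h$ likewise. This covers the midpoint rule, the trapezoidal rule and exact edge averages. Let $\mathcal K_h$ consist of the grid functions that vanish outside $\Omega$ and satisfy $\alpha_i^h\le D_iV\le\beta_i^h$. Inner products $(\cdot,\cdot)$ and norms $\|\cdot\|_p$, $p<\infty$, of functions on nodes or edges carry the weight $h^d$. The norm $\|\cdot\|_\infty$ is the maximum over the grid.

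**Problem 1.2** Find the minimizer over $\mathcal K_h$ of

$$F(V)=\tfrac12\|DV\|_2^2+h^d\sum_x\Phi(x,V(x)).$$

Wang [17] proposed a power penalty method for discrete problems of this kind and proved convergence at the rate $\lambda^{-k}$ in the strongly monotone case. His constants depend on the size of the discrete problem. He also assumes linearly independent constraints, whereas Problem 1.2 has about $d$ constraints for each unknown. His analysis therefore leaves open how far the computed solution is from $u$.

For the ordinary obstacle problem with smooth data, Baiocchi [2] and Nitsche [13] proved maximum-norm estimates of almost second order. Counterexamples to second-order $L^p$ estimates for less regular data are given in [5]. Some derivative constraints reduce to ordinary obstacles, which underlies the regularity theory in [15], but this reduction fails for general variable data [14]. For a bound on the Euclidean length of the gradient, errors of energy type are estimated in [1, 7] and, for a penalized problem, in [4]. We know of no earlier maximum-norm estimate or lower error bound for Problem 1.2 with variable bounds in several dimensions.

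We prove three results.

- The penalty solution is within $O(h+\lambda^{-k})$ of $u$, with no regularity assumption on $u$ or on the multipliers (Theorem 3.1).
- For $d=2$, first order is optimal even for $C^\infty$ data (Theorem 4.2). We also give a geometric condition on $u$ that rules out second order (Theorem 4.1).
- For a planar least-squares problem, finding the order of convergence is equivalent to the circle problem for arcs (Theorem 5.1).

Throughout, $h$ is small, and $C,c$ denote positive constants independent of $h$, $\lambda$ and $k$.

## 2 The penalty equation and its solvability

Let $A$ be the matrix of $D$, with one row for each edge that has an endpoint in $\Omega$. Write $[t]_\pm=\max\{\pm t,0\}$. The penalty equation of [17] takes the following form.

**Problem 2.1** Given $\lambda,k>0$, find $(U,y,z)$ such that

$$\begin{aligned}A^\top AU-f(\cdot,U)-A^\top y+A^\top z&=0,\\ AU-\beta^h+\lambda[y]_+^{1/k}&=0,\\ \alpha^h-AU+\lambda[z]_+^{1/k}&=0.\end{aligned} \tag{2.1}$$

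Put $g_1=\max_i\sup(\beta_i-\alpha_i)$ and $\varepsilon=(g_1/\lambda)^k$.

**Theorem 2.1** *Problem 2.1 has a solution. Its component $U$ is unique and belongs to $\mathcal K_h$. There is an edge function $r$ with $\|r\|_\infty\le\varepsilon$ such that*

$$(DU+r,D(V-U))\ge(f(\cdot,U),V-U),\qquad V\in\mathcal K_h. \tag{2.2}$$

PROOF. The last two equations in (2.1) say that $U\in\mathcal K_h$ and

$$[y]_+=\big((\beta^h-AU)/\lambda\big)^k,\qquad [z]_+=\big((AU-\alpha^h)/\lambda\big)^k.$$

On each edge, $r=[z]_+-[y]_+$ is thus an increasing function of $AU$, and $|r|\le\varepsilon$. Add primitives of these functions, weighted by $h^d$, to $F$. Then (2.1) is the Karush–Kuhn–Tucker system for minimizing the resulting strictly convex function over $\mathcal K_h$, with multipliers $[y]_-$ and $[z]_-$. The minimizer is unique and satisfies (2.2). Multipliers exist because the constraints are linear. $\square$

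In Sections 3 and 4, $U$ denotes this solution. We also allow $\varepsilon=0$, in which case $U$ solves Problem 1.2.

## 3 Convergence

We first obtain the regularity of $u$ that the error estimate requires.

**Lemma 3.1** *There is an admissible $\tilde u$, equal to $u$ on $\overline\Omega$, such that for each $b\in\partial\Omega$ some $\xi\in\mathbb R^d$ satisfies*

$$\tilde u(x)\le\xi\cdot(x-b)+C|x-b|^2,\qquad x\in\mathbb R^d. \tag{3.1}$$

PROOF. Let $\tilde u$ be the infimum of all admissible functions equal to $u$ on $\overline\Omega$. This family is equi-Lipschitz and closed under minima, so $\tilde u$ is admissible.

By A1, a ball of fixed radius touches $\Omega$ from outside at $b$. Let $n$ be the outward unit normal of this ball at $b$. Let $\xi$ be the largest positive multiple of $n$ with $\alpha_i(b)\le\xi_i\le\beta_i(b)$ for all $i$. Since $\tilde u$ is Lipschitz, it suffices to prove (3.1) for small $t=|x-b|$.

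Suppose $x\in\overline\Omega$. Some component of $\xi$ equals its bound, say $\xi_1=\beta_1(b)$, and then $n_1\ge c$. Moving from $x$ in the direction $-\mathbf e_1$, we reach the ball within the distance $n\cdot(x-b)/n_1+Ct^2$. Integrating $\partial_1u\le\beta_1$ along this segment gives (3.1).

Suppose $x\notin\overline\Omega$, and let $B$ be the ball about $b$ of radius $(1+|\xi|/g_0)t$. For a large $C_1$, the affine function

$$L(x')=(1-C_1t)\,\xi\cdot(x'-b)+C_1t^2$$

satisfies (1.1) in $B$ and is non-negative on $B\cap\overline\Omega$. The function

$$x'\mapsto\min\big\{0,\ \max\{L(x'),\,L(x)+g_0|x'-x|\}\big\}$$

vanishes outside $B\setminus\overline\Omega$. Adding it to $u$ therefore gives a member of the family. Hence $\tilde u(x)\le L(x)$, which implies (3.1). $\square$

The next proof combines the resolvent method of Brezis and Stampacchia [3] with a truncation.

**Lemma 3.2** *The function $\nu=\Delta u+f(\cdot,u)$ is bounded in $\Omega$, and $u\in W^{2,p}(\Omega)$ for all $p<\infty$. Moreover,*

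$$\int_\Omega\nu\,(v-u)\le0,\qquad v\in\mathcal K. \tag{3.2}$$

PROOF. For small $\tau>0$ let $u_\tau=(I-\tau\Delta)^{-1}\tilde u$ on $\mathbb R^d$. This is the convolution of $\tilde u$ with a radial probability density whose second moment is $2d\tau$. Thus $u_\tau$ satisfies (1.1) up to $O(\tau)$, and $v=(1-C\tau)u_\tau$ is admissible by A3. By (3.1), $u_\tau\le C\tau$ on $\partial\Omega$.

For a large constant $K$, let $\zeta=[v-u-K\tau]_+$ in $\Omega$ and $\zeta=0$ elsewhere. Then $u+\zeta\in\mathcal K$, and (1.2) gives

$$\int_\Omega|\nabla\zeta|^2\le-\int_\Omega(\Delta v+f(x,u))\,\zeta.$$

Where $\zeta>0$ we have $\Delta u_\tau=(u_\tau-u)/\tau\ge K-C$. For $K$ large, independently of $\tau$, the right-hand side is therefore non-positive. Hence $\zeta=0$, and so $\Delta u_\tau\le K+C$ in $\Omega$.

Letting $\tau\to0$ bounds $\Delta u$ from above. The same argument applies to $-u$. The $W^{2,p}$ estimate follows from [6, Theorem 9.15], or by odd reflection in a box. Integration by parts in (1.2) gives (3.2). $\square$

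We can now prove the main error estimate, using Stampacchia's level-set method [16].

**Theorem 3.1** *Under A1–A3, in every dimension $d$,*

$$\|U-u\|_\infty\le C(h+\varepsilon),\qquad \varepsilon=(g_1/\lambda)^k.$$

PROOF. *Step 1: comparison functions.* By A3, $u_h=(1-Ch^2)u$ belongs to $\mathcal K_h$ for a suitable $C$. Put $e=U-u_h$.

Let $SV$ be the tensor-product quadratic spline whose centred B-spline coefficients are the values of $V$. On the cube $Q_x$ of side $h$ centred at a node $x$, the value of $SV$ is a convex combination of the values of $V$ on the block of $3^d$ nodes around $x$. Likewise, $\partial_iSV$ is a convex combination of nearby values of $D_iV$, regarded as located at edge midpoints. Both sets of weights reproduce affine functions. Consequently $SU$ satisfies (1.1) up to $O(h^2)$, and $v=(1-Ch^2)SU$ is admissible. Write

$$v-u=Se+\rho,\qquad |\rho|\le|Su-u|+Ch^2.$$

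Since $DU$ and $\nabla u$ are bounded, there is a $C_0$ such that $|e|$ and $|v-u|$ are at most $C_0h$ within distance $8\sqrt d\,h$ of $\mathbb R^d\setminus\Omega$.

For a node $x$ at distance more than $4\sqrt d\,h$ from this set, let $Q'_x$ be the cube of side $6h$ centred at $x$, and put

$$M(x)=1+\Big(h^{-d}\int_{Q'_x}|\nabla^2u|^{4d}\Big)^{1/(4d)}.$$

Lemma 3.2 gives $\|M\|_{4d}\le C$, and hence $M\le Ch^{-1/4}$. Let $\sigma_i(x)$ be the mean of $\partial_iu$ over the common face of $Q_x$ and $Q_{x+h\mathbf e_i}$. By Morrey's inequality, $\nabla u$ oscillates by at most $ChM(x)$ on $Q'_x$. Therefore

$$|\sigma-Du_h|\le ChM,\qquad |\rho|\le Ch^2M(x)\le\eta:=C'h^{7/4}\quad\text{on }Q_x. \tag{3.3}$$

*Step 2: an estimate on level sets.* For $t\ge C_0h+\eta$ let

$$Z=[e-t]_+,\qquad\zeta=[v-u-t]_+.$$

Both vanish in the boundary layer of Step 1. Let $\bar Z$ equal $Z(x)$ on $Q_x$. Testing (2.2) with $U-Z=\min\{U,u_h+t\}$ and using A2, we get

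$$\|DZ\|_2^2\le(De,DZ)\le(f(\cdot,u_h),Z)-(Du_h+r,DZ).$$

The divergence theorem gives $\int\bar Z\Delta u=-(\sigma,DZ)$. With (3.3) and $\|Z\|_1\le C\|DZ\|_1$, it follows that

$$\|DZ\|_2^2\le\int\nu\bar Z+C(h+\varepsilon)(M,|DZ|). \tag{3.4}$$

Since $u+\zeta=\max\{u,v-t\}\in\mathcal K$, (3.2) gives $\int\nu\bar Z\le C\int|\bar Z-\zeta|$.

Let $\mathcal E$ be the set of nodes whose block meets $\{e>t-\eta\}$. For $x\notin\mathcal E$, both $\bar Z$ and $\zeta$ vanish on $Q_x$. For $x\in\mathcal E$, the function $[Se-t]_+$ lies on $Q_x$ between the least and greatest values of $Z$ on the block, and it differs from $\zeta$ by at most $|\rho|$. Hence

$$\int\nu\bar Z\le Ch\|DZ\|_1+Ch^{2+d}\sum_{\mathcal E}M.$$

Put $a(t)=h^d\,\#\{e>t\}$. Inserting the last estimate in (3.4), and using the inequalities of Young and Hölder, we obtain

$$\|DZ\|_2^2\le C(h+\varepsilon)^2h^d\sum_{\mathcal E}M^2\le C(h+\varepsilon)^2a(t-\eta)^{1-1/(2d)}.$$

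*Step 3: iteration.* The discrete Sobolev inequality gives $\|Z\|_1\le Ca(t)^{1/d}\|DZ\|_1$. Thus, with $\gamma=3/(4d)$,

$$s\,a(t+s)\le C(h+\varepsilon)\,a(t-\eta)^{1+\gamma},\qquad s>0.$$

Raising a level $t'\ge C_0h$ by $\eta+2C(h+\varepsilon)a(t')^\gamma$ therefore at least halves $a$. After $O(|\log h|)$ such steps we have $a<h^d$, and so $a=0$. Summing the increments gives

$$\max e\le t_0+C(h+\varepsilon)\,a(t_0)^\gamma+Ch^{7/4}|\log h|,\qquad t_0\ge C_0h. \tag{3.5}$$

Take $t_0=C_0h$, and apply the same argument to $-e$. $\square$

## 4 Lower bounds for the error

Let $d=2$. We describe a configuration in which the contact sets of two different constraints meet along a curve.

Let $T$ be smooth on an open interval $I$, with $T'>0$ and graph $\Gamma$. Fix $a_1<\inf I$ and $a_2<\inf T(I)$. For $s\in I$, consider the path that runs horizontally from $(a_1,T(s))$ to $(s,T(s))$ and then vertically down to $(s,a_2)$. Let $\mathcal B$ be the union of these paths, and suppose that $\mathcal B\subset\Omega$.

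**Definition 4.1** The solution $u$ has a *bend* along $\Gamma$ if the data are smooth near $\mathcal B$ and the following conditions hold.

**B1.** There are smooth functions $p_1,p_2$ with $a_1<p_1(s)<s$ and $a_2<p_2(s)<T(s)$ such that, within $\mathcal B$,

$$\begin{aligned}\{\partial_1u=\beta_1\}&=\Lambda_1:=\{(x_1,T(s)):\ s\in I,\ p_1(s)\le x_1\le s\},\\ \{\partial_2u=\alpha_2\}&=\Lambda_2:=\{(s,x_2):\ s\in I,\ p_2(s)\le x_2\le T(s)\}.\end{aligned}$$

The other two bounds are not attained in $\mathcal B$. The function $u$ is smooth up to the boundary on $\Lambda_1$, on $\Lambda_2$ and on the two remaining parts of $\mathcal B$.

**B2.** In the interior of $\mathcal B$ we have $-\operatorname{div}(\nabla u+\mu)=f(\cdot,u)$. Here $\mu=(m_1\mathbf 1_{\Lambda_1},-m_2\mathbf 1_{\Lambda_2})$, and $m_i\ge0$ is smooth on $\Lambda_i$.

**B3.** The functions $\kappa=\partial_1\alpha_2-\partial_2\beta_1$ and $m(s)=m_1(s,T(s))$ are positive along $\Gamma$.

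We call the curves traced by $(p_1(s),T(s))$ and $(s,p_2(s))$ the *end curves*. Since $u\in C^1$, B2 implies that the normal component of $\mu$ is continuous. Hence $m_1$ and $m_2$ vanish on their end curves, and $m_2=T'm_1$ on $\Gamma$.

The multiplier $\mu$ is thus a flow that turns through a right angle on $\Gamma$. A discrete flow can turn only at nodes. The next lemma measures the effect of this rounding.

**Lemma 4.1** *Let $u$ have a bend, let $I_0\subset I$ be a compact interval, and let $c_0>0$. Suppose that along a sequence $h\to0$ there are integers $j_0$ and intervals $J=[s_0-\ell,s_0+\ell]\subset I_0$, with $h/\ell\to0$, such that $\theta(s)=(T(s)-s)/h-j_0$ satisfies*

$$|\theta|\le\frac13,\qquad|\theta'|\le\frac1{c_0\ell},\qquad|(\theta m)'|\ge\frac{c_0}{\ell}\qquad\text{on }J. \tag{4.1}$$

*Then there is a $\delta>0$, depending only on the bend, the data, $I_0$ and $c_0$, such that $\|U-u\|_\infty>\delta^2h\ell$ for all small $h$ in the sequence and all $\varepsilon\le\delta h$.*

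PROOF. Suppose that $\|U-u\|_\infty\le\delta^2h\ell$ along a subsequence. The constants below do not depend on $\delta$, and the symbol $o$ refers to $h\to0$ with $\delta$ fixed. A bar denotes an average over an edge.

*Step 1: a barrier.* For $jh\in J$ let $P_j=(jh,(j+j_0)h)$. The $j$-th grid path consists of the nodes in the row of $P_j$ from $x_1=a_1$ to $P_j$, and the nodes in the column of $P_j$ from $P_j$ down to $x_2=a_2$. These paths occupy an area $O(\ell)$. An edge joining two consecutive paths is called a *rung*.

Put $w_1=\beta_1-\partial_1u$ and $w_2=\partial_2u-\alpha_2$. Then $\partial_2w_1=-\kappa$ on $\Lambda_2$ and $\partial_1w_2=-\kappa$ on $\Lambda_1$. Also $T'=1+O(h/\ell)$ on $J$. Within distance $O(h)$ of the nodes $P_j$ we therefore have

$$w_1=\kappa\,[x_2-T(x_1)]_-+o(h),\qquad w_2=\kappa\,[x_2-T(x_1)]_++o(h). \tag{4.2}$$

By B1 and B3, throughout the region occupied by the paths, $w_2\ge c\operatorname{dist}(\cdot,\Gamma)$ above $\Gamma$ and $w_1\ge c\operatorname{dist}(\cdot,\Gamma)$ below $\Gamma$.

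Define $W$ along each path, starting from $W(P_j)=0$. On the two path edges at $P_j$ set

$$D_1W=\beta_1^h-D_1u,\qquad D_2W=\alpha_2^h-D_2u.$$

On all other horizontal and vertical path edges set, respectively,

$$D_1W=\beta_1^h-\bar\beta_1,\qquad D_2W=\alpha_2^h-\bar\alpha_2.$$

These last quantities are $O(h^2)$, and they change by $O(h^3)$ between neighbouring parallel edges. By (4.2), the increments of $W$ across the path edges at $P_j$ are $O(h^2)$, and they change by $o(h^2)$ from $j$ to $j+1$. Hence $W=O(h^2)$. Moreover, $DW=O(h)$ on edges incident to some $P_j$, and $DW=o(h)$ on all other path edges and rungs.

Let $\varsigma$ be the sign of $(\theta m)'$ on $J$. Fix a smooth $\chi:\mathcal B\to[0,1]$ that vanishes near $\Lambda_1\cup\Lambda_2$ and equals $1$ near the ends of the paths. On the $j$-th path put

$$V=u+W+\varsigma\delta h\big(\ell/2-|jh-s_0|-\ell\chi\big).$$

*Step 2: $V$ satisfies the discrete bounds on all path edges and rungs.* The bounds $\alpha_1,\beta_2$ hold with a fixed margin, and so do all bounds where $\chi\ne0$. On the remaining path edges, the slack of $V$ is $\bar w_i\ge0$, except on the two edges at $P_j$, where it is zero. On a rung not incident to any $P_j$, the slack is at least $ch-C\delta h-o(h)$.

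Consider the rung from $P_j$ to $P_j+h\mathbf e_2$. Compute the increment of $V-u$ from $P_j$ to $P_{j+1}$ along this rung and the following path edge. This increment is $O(\delta h^2)$, so the slack on the rung is

$$\bar w_2(P_j)-\bar w_1(P_j+h\mathbf e_2)+O(\delta h)+O(h^2).$$

On each of these two edges, $x_2-T(x_1)$ runs linearly through $[-\theta h,(1-\theta)h]$, up to $o(h)$. By (4.2), the slack equals

$$\kappa h(\tfrac12-\theta)+O(\delta h)+o(h).$$

In the same way, the slack on the rung from $P_j$ to $P_j+h\mathbf e_1$ is $\kappa h(\frac12+\theta)+O(\delta h)+o(h)$. By (4.1), all rung slacks are positive when $\delta$ is small.

*Step 3: testing the discrete inequality.* Let $Z=\varsigma[\varsigma(V-U)]_+$ on the paths and $Z=0$ elsewhere. Near the ends of the paths, and for $jh$ near the ends of $J$,

$$\varsigma(V-U)\le-\delta h\ell/3+\delta^2h\ell+Ch^2<0.$$

Thus $Z$ vanishes there. On the paths, $U+Z$ is the maximum or the minimum of $U$ and $V$, according to the sign $\varsigma$. Hence $U+Z\in\mathcal K_h$.

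Let $\sigma$ and $\mu^h$ be the face means of $\nabla u$ and $\mu$, as in Section 3. Let $f^h$ be the cell mean of $f(\cdot,u)$. By B2, $(\sigma+\mu^h,DZ)=(f^h,Z)$. Combining this with (2.2) and $(D(V-U),DZ)\ge\|DZ\|_2^2$ gives

$$(\mu^h,DZ)\le(DV-\sigma+r,DZ)-\|DZ\|_2^2+(f^h-f(\cdot,U),Z).$$

We have $Du-\sigma=O(h^2)$, except on an area $O(h\ell)$ next to $\Gamma$ and the end curves, where it is $O(h)$. On the edges with $DZ\ne0$, the squared norm of $DV-\sigma+r$ is therefore at most $C\delta^2h^2\ell+o(h^2\ell)$. The last term above is at most $C(h^2+\delta^2h\ell)\,\delta h\ell^2$. By Young's inequality,

$$(\mu^h,DZ)\le C\delta^2h^2\ell+o(h^2\ell). \tag{4.3}$$

*Step 4: the opposite estimate.* The function $Z$ is a non-decreasing, 1-Lipschitz function of $V-U$, and $U$ satisfies the bounds. On a path edge it follows that

$$\mu^h_iD_iZ\ge-|\mu_i^h|\times(\text{slack of }V).$$

The right-hand side vanishes except within $O(h)$ of the end curves, where both factors are $O(h)$. The path edges thus contribute at least $-Ch^3\ell$ to $(\mu^h,DZ)$.

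Among the rungs, $\mu^h$ can be non-zero only on the two that leave each $P_j$. Put

$$q_j=-\mu_1^h(P_j)-\mu_2^h(P_j),\qquad \theta_j=\theta\big((j+\tfrac12)h\big).$$

If $\theta_j\ge0$, then $\mu_1^h(P_j)=0$, and the fraction of the top face of $Q_{P_j}$ lying in $\Lambda_2$ is $\theta_j+O(h/\ell)$. The two rungs contribute

$$h^2\mu^h_2(P_j)D_2Z(P_j)=hq_j\big(Z(P_j)-Z(P_{j+1})\big)+h^2q_jD_1Z(P_j+h\mathbf e_2).$$

The last term is non-negative, because $q_j\ge0$ and $V$ attains the upper bound on that edge. If $\theta_j<0$, the same computation applies with the two directions interchanged. In that case $q_j\le0$ and $D_2Z(P_j+h\mathbf e_1)\le0$. In both cases $q_j=(\theta m)(jh)+O(h/\ell)$, and

$$(\mu^h,DZ)\ge h\sum_jq_j\big(Z(P_j)-Z(P_{j+1})\big)-Ch^3\ell.$$

Now $Z(P_j)=\phi(jh)+O(\delta^2h\ell)$, where $\phi(s)=\varsigma\delta h[\ell/2-|s-s_0|]_+$. Since $\sum_j|q_j-q_{j-1}|\le C$, summation by parts allows us to replace $Z(P_j)$ by $\phi(jh)$ at a cost of $C\delta^2h^2\ell$. Passing from the sum to an integral and using (4.1), we obtain

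$$\begin{aligned}(\mu^h,DZ)&\ge h\int_J(\theta m)'\phi\,ds-C\delta^2h^2\ell-o(h^2\ell)\\&\ge\big(c_0\delta/4-C\delta^2\big)h^2\ell-o(h^2\ell).\end{aligned}$$

For small $\delta$ this contradicts (4.3). $\square$

**Theorem 4.1** *Let $d=2$, let $u$ have a bend, and let $s^*\in I$. There is a $c>0$ such that the following statements hold for all small $h$ and all $\varepsilon\le ch$.*

*(i) If $T'(s^*)=1$, and $n\ge2$ is the least order with $T^{(n)}(s^*)\ne0$, then*

$$\|U-u\|_\infty\ge ch^{1+1/n}.$$

*In particular, a diagonal tangent at a point of non-zero curvature forces an error of at least $ch^{3/2}$.*

*(ii) If $T(s)=s+a$ near $s^*$ and $m'(s^*)\ne0$, then $\|U-u\|_\infty\ge ch$ whenever $\frac16\le\operatorname{dist}(a/h,\mathbb Z)\le\frac13$.*

PROOF. For (i), choose $s_0>s^*$ near $s^*$ such that $j_0=(T(s_0)-s_0)/h$ is an integer and

$$h\le|T(s_0)-s_0-T(s^*)+s^*|\le2h.$$

Then $s_0-s^*$ is comparable to $h^{1/n}$. For $|s-s_0|\le(s_0-s^*)/2$, the quantity $|\theta'|$ is comparable to $h^{-1/n}$. Since $\theta(s_0)=0$ and $m>0$, (4.1) holds when $\ell$ is a small multiple of $h^{1/n}$.

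For (ii), take $s_0=s^*$, a small fixed $\ell$, and the integer $j_0$ nearest to $a/h$. In both cases Lemma 4.1 applies. $\square$

We next show that bends of every shape occur for smooth data.

**Lemma 4.2** *Let $\Omega=(0,1)^2$. Let $T$ be a smooth increasing diffeomorphism of $\mathbb R$ with $P=(s^*,T(s^*))\in\Omega$, and let $m$ be smooth and positive near $s^*$. There are $C^\infty$ data satisfying A2 and A3 for which $u$ has a bend with these $T$ and $m$ near $s^*$. In addition, $u$ and $\nu$ have compact support in $\Omega$, and (3.2) holds for every admissible $v$.*

PROOF. Let $\Sigma\subset\Omega$ be a closed square centred at $P$. Let $\Sigma^+$ and $\Sigma^-$ be its closed parts above and below the graph $\Gamma$ of $T$. Write $\mathbf 1_+$ and $\mathbf 1_-$ for the indicator functions of the two sides of $\Gamma$.

Choose a smooth $\chi_1\ge0$, supported in $\Sigma$ and equal to $1$ near $P$. Choose $\chi_2\in C_c^\infty(\Omega)$ equal to $1$ near $\Sigma$. Take a smooth $\kappa\ge0$ with $\kappa(P)>0$, and cut off $m$ away from $s^*$, keeping it non-negative. We arrange that $\operatorname{supp}\kappa$ and the arc of $\Gamma$ over $\operatorname{supp}m$ lie in the interior of $\{\chi_1=1\}$. Put

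$$G(x)=\int_{x_1}^{T^{-1}(x_2)}\int_{T(s)}^{x_2}\kappa(s,t)\,dt\,ds.$$

Then $\partial_1\partial_2G=-\kappa$, and $G$ and $\nabla G$ vanish on $\Gamma$. Above $\Gamma$ we have $\partial_1G\le0\le\partial_2G$, and below $\Gamma$ these signs are reversed. With $K=1+\sup|\partial_1G|$, define

$$\begin{aligned}u&=\chi_2\big(\mathbf 1_+G+K(x_1-x_2)\big),\\ \mu&=\chi_1\Big(\mathbf 1_+\big(m(T^{-1}x_2)-\partial_1G\big),\ -\mathbf 1_-\big(m(x_1)T'(x_1)-\partial_2G\big)\Big),\\ f&=-\operatorname{div}(\nabla u+\mu).\end{aligned}$$

The field $(\mathbf 1_+m(T^{-1}x_2),-\mathbf 1_-m(x_1)T'(x_1))$ is divergence-free. Hence $f=-\partial_2^2G$ in the interior of $\{\chi_1=1\}$. Near every other point of $\Gamma$, both $G$ and $\mu$ vanish. Thus $f$ is smooth.

Take smooth $\omega_\pm\ge0$ that are constant outside a compact set and vanish exactly on $\Sigma^\pm$. For a large $K'$, set

$$\beta_1=K+\partial_1G+K'\omega_+,\qquad\alpha_2=-K-K'\omega_-,\qquad\beta_2=-\alpha_1=K'.$$

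Then A3 holds and $u$ is admissible. It attains $\beta_1$ exactly on $\Sigma^+$ and $\alpha_2$ exactly on $\Sigma^-$, and it attains no other bound. For every admissible $v$,

$$\int\nu(v-u)=\int\mu\cdot\nabla(v-u)\le0.$$

So $u$ solves Problem 1.1. Conditions B1–B3 hold near $s^*$, with the left and lower sides of $\Sigma$ as end curves. $\square$

**Theorem 4.2** *There are $C^\infty$ data on $\Omega=(0,1)^2$, satisfying A2 and A3, such that for $h=1/N$ with $N$ large and odd, and for $\varepsilon\le ch$,*

$$ch\le\|U-u\|_1\le\|U-u\|_\infty\le Ch.$$

PROOF. Apply Lemma 4.2 with $T(s)=s+\frac14$ and $m'(s^*)\ne0$. Theorems 3.1 and 4.1(ii) give $c_1h\le\|U-u\|_\infty\le Ch$.

The restriction $t_0\ge C_0h$ in (3.5) served only to keep the test functions away from $\partial\Omega$. Here $u\in W^{2,p}(\mathbb R^2)$, the function $\nu$ has compact support, and (3.2) holds for all admissible $v$. The proof of (3.5) therefore applies to every $t_0\ge0$. Take $t_0=c_1h/2$ and use $a(t_0)\le\|e\|_1/t_0$, for both $e$ and $-e$. This gives

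$$c_1h/2\le Ch\,(\|e\|_1/h)^\gamma+o(h).$$

Hence $\|e\|_1\ge ch$. Since $e=U-u+O(h^2)$, the theorem follows. $\square$

## 5 A least-squares problem and the circle problem

When the functional contains no derivatives, the effect of a bend can be computed. Let

$$\Omega=(0,1/\sqrt2)\times(1,3/\sqrt2),\qquad T(s)=2s+\sqrt{1-s^2}.$$

The graph $\Gamma$ of $T$ joins two opposite corners of $\Omega$, and $1\le T'\le2$.

**Problem 5.1** Find the minimizer $u$ of $\int_\Omega(v-f)^2$ subject to

$$-2\le\partial_1v\le0,\qquad x_1\le\partial_2v\le2.$$

For any small real $h>0$, cut $\Omega$ into cells $C_{ij}$ by the lines of the lattice $h\mathbb Z^2$. Including the sides of $\Omega$, denote these lines by $X_0<\dots<X_p$ and $Y_0<\dots<Y_q$. Thus $X_i=ih$ for $i<p$. The nodes are the cell centres $(s_i,t_j)$, and $D_1,D_2$ are divided differences between neighbouring nodes. In this section a bar denotes a cell mean.

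**Problem 5.2** Find the minimizer $U$ of $\sum|C_{ij}|(V_{ij}-\bar f_{ij})^2$ subject to $-2\le D_1V\le0$ and $s_i\le D_2V\le2$.

Put $\varrho(t)=t-\lfloor t\rfloor-\frac12$. The lattice-point discrepancy of the arcs of a circle of radius $R$ is measured by

$$E(R)=\max_{X\le R/\sqrt2}\Big|\sum_{1\le j\le X}\varrho\big(\sqrt{R^2-j^2}\big)\Big|.$$

**Theorem 5.1** *There is a function $f$, real-analytic on $\overline\Omega$, such that for every $\vartheta\in(0,1)$ the solutions of Problems 5.1 and 5.2 satisfy*

$$\|U-u\|_\infty=O(h^{2-\vartheta})\ \text{ as }h\to0\quad\Longleftrightarrow\quad E(R)=O(R^\vartheta)\ \text{ as }R\to\infty.$$

PROOF. *Step 1: the continuous problem.* Let $\psi'=T$. Define $u=x_1x_2-\psi(x_1)$ on and below $\Gamma$, and extend $u$ above $\Gamma$ independently of $x_1$. Then $u\in C^{1,1}$ and

$$\partial_1u=\min\{0,x_2-T(x_1)\},\qquad\partial_2u=\max\{x_1,T^{-1}(x_2)\}.$$

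Let $Q(x)=(0,x_1)\times(1,x_2)$, so that $|Q(x)|=x_1(x_2-1)$. Put

$$f_0(s)=\frac{d}{ds}\Big(\frac1{T(s)-1}\int_{Q(s,T(s))}u\Big),\qquad f=f_0(x_1)+K\,\partial_1\partial_2\Big(|Q(x)|\big(T(x_1)-x_2\big)\Big).$$

The integral in $f_0$ is analytic in $s$ and equals $u(0,1)\,s\,(T(s)-1)+O(s^3)$. Hence $f$ is analytic on $\overline\Omega$, and $|f_0(x_1)-u(x)|\le C(x_1+x_2-1)$.

Let $\nu=f-u$ and $N(x)=\int_{Q(x)}\nu$. By the choice of $f_0$, $N=0$ on $\Gamma$. For large $K$,

$$\begin{aligned}\partial_2N&\le-|Q(x)|&&\text{if }x_2\ge T(x_1)-x_1/4,\\ \partial_1N&\ge|Q(x)|&&\text{if }x_2\le T(x_1)+x_1/4.\end{aligned} \tag{5.1}$$

Indeed, the term containing $K$ contributes at most $-\frac23K|Q(x)|$ to the first derivative and at least $\frac34K|Q(x)|$ to the second. The contribution of $f_0-u$ is $O(|Q(x)|)$ in each region. Integrating (5.1) from $\Gamma$ shows that $N$ has the sign of $T(x_1)-x_2$, and that

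$$|N(x)|\ge\tfrac14|Q(x)|\,|T(x_1)-x_2|. \tag{5.2}$$

Let $\mu=(-\partial_2N,0)$ above $\Gamma$ and $\mu=(0,-\partial_1N)$ below $\Gamma$. The normal component of $\mu$ is continuous across $\Gamma$ and vanishes on $\partial\Omega$. Also $-\operatorname{div}\mu=\nu$. By (5.1), every feasible $v$ satisfies

$$\int\nu(v-u)=\int\mu\cdot\nabla(v-u)\le0.$$

So $u$ solves Problem 5.1.

*Step 2: staircase functions.* The following construction is a form of the north-west corner rule for transportation problems [10]. Given integers $1=n_0\le n_1\le\dots\le n_p=q$, choose numbers $\psi_i$ with

$$\psi_{i+1}-\psi_i=(s_{i+1}-s_i)\,t_{n_i}.$$

Set $W_{ij}=s_it_j-\psi_i$ for $j\le n_i$, and $W_{ij}=W_{i+1,j}$ for $j>n_i$. We call $W$ a *staircase function*.

The vertical edges from $(i,j)$ to $(i,j+1)$ with $j<n_i$, and the horizontal edges from $(i,j)$ to $(i+1,j)$ with $j\ge n_i$, form a spanning tree. On these edges $D_2W=s_i$ and $D_1W=0$, respectively. On the other edges, $D_1W=t_j-t_{n_i}\in[-2,0]$, or $D_2W=s_{i'}$ for some $i'>i$. Thus $W$ is feasible.

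Suppose that $|t_{n_i}-T(X_i)|\le Ch$ for all $i$, and put $d_i=\psi_i-\psi(s_i)$. The midpoint rule gives

$$d_{i+1}-d_1=h\sum_{j=1}^{i}\big(t_{n_j}-T(X_j)\big)+O(h^2). \tag{5.3}$$

A node with $j\le n_i$ lies below $\Gamma$ or within $O(h)$ of it, so

$$(u-W)_{ij}=d_i+O(h^2),\qquad j\le n_i. \tag{5.4}$$

At any other node, $u-W$ agrees up to $O(h^2)$ with its value at the first node of the same row to which (5.4) applies.

*Step 3: the discrepancy bounds the error.* Let $R=1/h$. For $1\le i<p$ choose $n_i$ by $Y_{n_i-1}\le T(X_i)<Y_{n_i}$, and take $d_1=0$. Since $T(X_i)/h=2i+\sqrt{R^2-i^2}$, we have

$$t_{n_i}-T(X_i)=-h\,\varrho\big(\sqrt{R^2-i^2}\big),$$

except for the boundedly many $i$ with $n_i\in\{1,q\}$. Step 2 and the estimate $\bar u-u=O(h^2)$ give

$$\|W-\bar u\|_\infty\le h^2E(R)+Ch^2.$$

The flux of $\mu$ across a cell face can be non-zero only if that face corresponds to a tree edge. These fluxes have the signs required of multipliers. Hence $W$ solves Problem 5.2 with $\bar f$ replaced by $W+\bar\nu=\bar f+(W-\bar u)$.

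Let $Z=[U-W-\|W-\bar u\|_\infty]_+$. Testing the two variational inequalities with $U-Z$ and $W+Z$ gives $\sum|C_{ij}|Z_{ij}^2\le0$. By symmetry, $\|U-W\|_\infty\le\|W-\bar u\|_\infty$. Therefore

$$\|U-u\|_\infty\le2h^2E(1/h)+Ch^2.$$

This proves the implication from right to left.

*Step 4: identification of $U$.* Let $e=U-\bar u$, and suppose that $\|e\|_\infty<\omega<h/16$. We claim that $U$ is a convex combination of staircase functions that satisfy

$$Y_{n_i-1}\le T(X_i)+4\omega,\qquad Y_{n_i}\ge T(X_i)-4\omega,\qquad 1\le i<p. \tag{5.5}$$

Regard $e$ as constant on cells and put $\tilde N(x)=\int_{Q(x)}(\nu-e)$. Write $\tilde N_{ij}=\tilde N(X_i,Y_j)$. The solution $U$ maximizes the linear function $\sum|C_{ij}|(\bar\nu-e)_{ij}V_{ij}$ over the feasible set. This set is invariant under the addition of constants, so $\tilde N_{pq}=0$.

Modulo constants, the feasible set is a polytope, and $U$ is a convex combination of maximizing vertices. Fix one such vertex. Its normal cone has non-empty interior. After an arbitrarily small mean-preserving change of $e$, we may therefore assume that it is still a maximizer and that $\tilde N_{ij}\ne0$ for $0<i<p$, $0<j<q$.

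By (5.2), for $i,j\ge1$, the number $\tilde N_{ij}$ has the sign of $T(X_i)-Y_j$ whenever $|T(X_i)-Y_j|>4\omega$. Since $8\omega<h$ and $T'\ge1$, there are non-decreasing integers $n_i$ such that

$$\tilde N_{ij}>0\iff j<n_i\qquad(0<i<p,\ 0<j<q).$$

These integers satisfy (5.5).

We have $|\partial_2(\tilde N-N)|\le\omega x_1$ and $|\partial_1(\tilde N-N)|\le\omega(x_2-1)$. For $x_1\ge h$, it follows that $\tilde N$ is strictly decreasing in $x_2$ in the first region of (5.1), and strictly increasing in $x_1$ in the second. Together with the sign property and $\tilde N_{pq}=0$, this also gives $\tilde N_{iq}<0<\tilde N_{pj}$ for $0<i<p$ and $0<j<q$.

There is a unique flow on the tree whose net inflow at each node is $|C_{ij}|(\bar\nu-e)_{ij}$. Summing over one of the two components obtained by deleting an edge gives its values:

| Tree edge | Range | Flow |
|---|---|---|
| $(i,j)\to(i+1,j)$ | $j>n_i$ | $\tilde N_{i,j-1}-\tilde N_{ij}$ |
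| $(i,j)\to(i+1,j)$ | $j=n_i$ | $-\tilde N_{ij}$ |
| $(i,j+1)\to(i,j)$ | $n_{i-1}\le j<n_i$ | $\tilde N_{ij}$ |
| $(i,j+1)\to(i,j)$ | $j<n_{i-1}$ | $\tilde N_{ij}-\tilde N_{i-1,j}$ |

The second and third values are positive by the signs of $\tilde N$. The first and fourth are positive by (5.5) and the monotonicity of $\tilde N$. For feasible $V$, the linear function at $W$ thus exceeds its value at $V$ by a combination of the slacks of $V$ on the tree edges, with positive coefficients. Every maximizer therefore equals $W$ plus a constant. This proves the claim.

*Step 5: the error bounds the discrepancy.* Put $\tau=5\omega/h$ and $b_j(R)=\sqrt{R^2-j^2}$. Unless $n_j\in\{1,q\}$, (5.5) gives

$$\lfloor b_j(R)-\tau\rfloor+\tfrac12-b_j(R)\le\frac{t_{n_j}-T(X_j)}h\le\lfloor b_j(R)+\tau\rfloor+\tfrac12-b_j(R).$$

Apply (5.3) and (5.4) in the bottom row to each staircase function, and take the convex combination. For all $X\le R/\sqrt2$ we obtain

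$$\begin{aligned}\sum_{1\le j\le X}\big(\lfloor b_j(R)-\tau\rfloor+\tfrac12-b_j(R)\big)&\le C(\omega R^2+1),\\ \sum_{1\le j\le X}\big(\lfloor b_j(R)+\tau\rfloor+\tfrac12-b_j(R)\big)&\ge-C(\omega R^2+1).\end{aligned} \tag{5.6}$$

Suppose now that $\|U-u\|_\infty=O(h^{2-\vartheta})$. For all large $R$ we may take $\omega=C_1R^{\vartheta-2}$, so that $\tau=5C_1R^{\vartheta-1}$.

Given a large $R_0$, let $\tau_0=10C_1R_0^{\vartheta-1}$. Use the first line of (5.6) with $R=R_0+\tau_0$. Since $1\le b_j'\le2$ in the relevant range,

$$b_j(R_0)\le b_j(R)-\tau,\qquad b_j(R)\le b_j(R_0)+2\tau_0.$$

Hence $-\sum_{j\le X}\varrho(b_j(R_0))\le CR_0^\vartheta$. The second line with $R=R_0-\tau_0$ gives the opposite bound, since the range of summation changes by at most one term. Thus $E(R_0)=O(R_0^\vartheta)$. $\square$

The Gauss circle problem concerns

$$\mathcal P(R)=\#\{n\in\mathbb Z^2:|n|\le R\}-\pi R^2.$$

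The conjecture is that $\mathcal P(R)=O(R^\vartheta)$ for every $\vartheta>1/2$.

**Corollary 5.1** *For the load of Theorem 5.1, $\|U-u\|_\infty$ is $O(h^{4/3})$ and is not $O(h^{3/2})$. If it is $O(h^{\gamma})$ for every $\gamma<3/2$, then the conjecture in the Gauss circle problem is true.*

PROOF. We use three classical facts; see [8, 11, 12].

First, van der Corput's estimate says that if $|\phi''|$ is comparable to $\delta$ on an interval of length $X$, then the sum of $\varrho(\phi(j))$ over the integers in that interval is $O(X\delta^{1/3}+\delta^{-1/2})$. With $\delta=1/R$ this gives $E(R)=O(R^{2/3})$.

Second,

$$\mathcal P(R)=-8\sum_{1\le j\le R/\sqrt2}\varrho\big(\sqrt{R^2-j^2}\big)+O(1),$$

so $|\mathcal P(R)|\le8E(R)+C$.

Third, Hardy [9] proved that $\mathcal P(R)$ is not $O(R^{1/2})$. The three assertions now follow from Theorem 5.1. $\square$

## 6 Conclusion

Under A1–A3, the finite difference scheme combined with the power penalty method has maximum-norm error $O(h+\lambda^{-k})$ in every dimension. In the plane, the order in $h$ is optimal for smooth data, in every discrete $L^p$ norm. The loss of accuracy comes from rounding, to the grid, the curve on which two contact sets meet. For the least-squares problem of Section 5, these rounding errors add up to the lattice-point discrepancy of a circular arc.

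Our lower bounds are proved only for $d=2$. We have not proved an upper bound that matches Theorem 4.1(i) at a curved bend of the elliptic problem.
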